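# The Minimax Rate of Federated RLHF under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated reinforcement learning with human feedback (RLHF), $K$ clients train one policy over $T$ communication rounds, and each client draws $\tau$ stochastic gradients per round. Under the Polyak–Łojasiewicz (PL) condition, Fan et al. bound the optimality gap by an $O(1/T)$ term plus two terms that do not vanish with $T$. One comes from gradient noise and the other from human feedback.

We determine the minimax gap in this model, up to universal constants in the prefactor and in the exponents, once the relevant condition numbers exceed a universal constant. The result covers clients that differ in value, in gradient and in curvature. A three-phase algorithm attains the rate, and a matching lower bound holds for all randomized algorithms, with no logarithmic loss. In particular, bounded feedback is amplified by the condition number $\kappa$ for the first $\Theta(\kappa)$ rounds, however much the clients compute locally, and its effect then decays exponentially.

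## 1 Introduction

Federated RLHF lets clients improve a common policy while their trajectories and feedback stay on their own devices. Each client shapes its reward with its own feedback, so local training pulls the clients in different directions. Communication corrects this, and we ask how much of it is needed.

Fan et al. [1] introduced this setting under the name FedRLHF. Let the client objectives be $L$-smooth and let their average $J$ be $\mu$-PL. Write $\kappa=L/\mu$ and let $\Delta$ bound the initial gap. Their main result, Theorem 4.1 of [1], states

$$
\mathbb E[J^*-J(\theta_{\rm avg})]\le \frac{\kappa\Delta}{T}+\frac{G^2+\sigma^2}{2\mu K}+\kappa\lambda H_{\max}. \tag{1}
$$

Here $G$ bounds the gradients, $\sigma^2$ bounds their variance, and $\lambda H_{\max}$ bounds the feedback part of the reward.

This bound shows no benefit from local steps, and its last two terms persist as $T\to\infty$. Its hypotheses also need repair, because bounded gradients and a global PL inequality force $J$ to be constant (Proposition 4.1). Other federated methods are known to avoid error floors, but we know of no matching bounds for federated PL problems that account for noise, local steps and client similarity.

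We give such bounds. Suppose, for example, that the clients share an environment with discount $\gamma$ and differ only in their feedback. Put $V=\kappa\sigma^2/(\mu\tau T)$ and $a\wedge b=\min\{a,b\}$. The best achievable worst-case gap is then of order

$$
\Delta e^{-\Theta(\tau T/\kappa)}+\Big[\Delta\wedge\Big(\frac{\kappa\lambda H_{\max}}{1-\gamma}+V\Big)\Big]e^{-\Theta(T/\kappa)}+\Delta\wedge\frac VK. \tag{2}
$$

This paper makes three contributions.

- We give an algorithm whose guarantee has no error floor and is never worse than (1), up to a universal constant. It needs no gradient bound. It also works when the PL inequality holds only on a superlevel set, as bounded rewards require (Sections 3 and 4).
- We prove that every term of this guarantee is necessary for every randomized algorithm (Section 5.2).
- We deduce the communication cost of personalized feedback (Section 5.3).

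## 2 Background & Related Work

**Federated optimization under the PL condition.** Zhu et al. [2] obtain a $\tilde O(1/(K\tau T))$ rate without heterogeneity bias for federated policy gradient under gradient domination. The closest work is FedChain [3], which runs a local method and then a minibatch method. If client gradients lie within $\zeta$ of the global gradient and $\tau$ is large enough, its gap is $\tilde O((\Delta\wedge\zeta^2/\mu)e^{-T/\kappa})$. Its lower bound has exponent $T/\sqrt\kappa$ and covers a restricted class of algorithms, so it gives optimality under PL only for constant $\kappa$.

Control variates [4], with the local steps taken by a single client [5, 6, 7], exploit similarity of the Hessians. Linear rates under PL and Hessian similarity appear in [8, 9]. Our algorithm combines chaining and control variates with biased SGD [10] and a step schedule of the type in [11]. None of these components is new.

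**Lower bounds.** On one machine, Yue et al. [12] prove that deterministic methods need $\Omega(\kappa\log(\Delta/\epsilon))$ gradients. Masiha et al. [13] prove the stochastic bound $\Omega(\kappa\sigma^2/(\mu\epsilon))$, and Ou and Wang [14] prove both terms for randomized methods. Bai et al. [15] bound the communication of decentralized PL optimization without similarity assumptions. For intermittent communication, Woodworth et al. [16] settle convex problems with identical clients up to logarithms, and Patel et al. [6] study nonconvex stationarity.

Our construction uses the product-form chain, soft projection and random rotation of [17, 18]. It also uses geometric weights as in [12, 14] and the odd–even split between clients of [19].

**Novelty of Our Approach.** Our rate has four terms. The statistical term is known from [13, 14], and the initial-gap term is a parallel version of the bound in [14]. The other two terms measure what communication is needed for. To our knowledge, their tight lower bounds and the resulting minimax characterization are new.

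Two features of the construction make it tight. First, the clients' objectives differ by roughly one link of the chain, in value as well as in derivatives. We achieve this by damping each link according to the progress beyond it, a device related to the smoothed progress indicator of [18]. Second, each link is a block of coordinates that the oracle reveals one at a time, so no client can pass it by luck. This avoids a $\log K$ loss. Block chains are used for a different purpose in [20].

## 3 Problem Formulation

We use the model of [1]. Client $k\in[K]$ has a discounted Markov decision process (MDP), and all clients use a policy class $\{\pi_\theta:\theta\in\mathbb R^d\}$.

### 3.1 Incorporating Human Feedback

The reward of client $k$ is $R_k=R_k^0+\lambda H_k$, with intrinsic reward $R_k^0$, feedback $H_k$ and weight $\lambda>0$. Its objective is

$$J_k(\theta)=\mathbb E_{\pi_\theta}\sum_{t\ge0}\gamma^tR_k(s_t,a_t).$$

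### 3.2 Global Objective

The goal is to maximize $J=\frac1K\sum_kJ_k$. We write $J^*=\sup J$ and start from a point $\theta_0$ with $J^*-J(\theta_0)\le\Delta$, where $0<\Delta<\infty$.

An *algorithm* runs for $T\ge1$ rounds. In each round, client $k$ makes up to $\tau$ sequential calls to a stochastic gradient oracle $\hat g_k$ for $J_k$. A query may be any measurable function of:

- shared randomness;
- all clients' queries and replies in earlier rounds;
- that client's own history in the current round.

The output $\hat\theta$ may depend on the whole history. The algorithm may know all numerical parameters of the problem.

### 3.3 The Phased FedRLHF Framework

Let $M=\max\{1,\lfloor T/4\rfloor\}$, so that $M\ge T/7$. To *poll* at $\theta$, each client $k$ spends one round averaging $\tau$ oracle replies at $\theta$ into a vector $g_k$. The server then forms $\bar g=\frac1K\sum_kg_k$.

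> **Algorithm 1 (Phased FedRLHF).** Set $\theta\leftarrow\theta_0$. If $T\le3$, omit Phases II and III.
>
> **I. Local steps.** For $s=0,\dots,\tau M-1$, client 1 sets $\theta\leftarrow\theta+\alpha_s\hat g_1(\theta)$.
>
> **II. Corrected local steps.** For $s=0,\dots,M-1$, poll at $\theta$. In the next round, client 1 repeats $\theta\leftarrow\theta+\frac{\alpha_s}{\tau}(\hat g_1(\theta)+\bar g-g_1)$ a total of $\tau$ times.
>
> **III. Minibatch steps.** For $s=0,\dots,M-1$, poll at $\theta$ and set $\theta\leftarrow\theta+\alpha_s\bar g$.
>
> Return $\hat\theta=\theta$.

**Communication.** The phases use $M$, $2M$ and $M$ rounds. Only parameters and averaged gradients leave the clients.

**Step sizes.** Each phase has four parameters, given in terms of the constants of Section 4.1.

| Phase | $n$ | $\alpha_{\max}$ | $b$ | $v$ |
|---|---|---|---|---|
| I | $\tau M$ | $1/(2L)$ | $\mu Z/2$ | $L\sigma^2/2$ |
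| II | $M$ | $\frac{\tau}{2L}\wedge\frac1{4\delta}$ | $9\sigma^2/(8\tau)$ | $L\sigma^2/(2\tau)$ |
| III | $M$ | $1/(2L)$ | $0$ | $L\sigma^2/(2K\tau)$ |

Put $\omega=2b/\mu+32v/(\mu^2n)$. A phase is skipped if $\omega\ge\Delta$. Otherwise it uses

$$
\bar\alpha=\alpha_{\max}\wedge\frac{4\log(\Delta/\omega)}{\mu n},\qquad
\alpha_s=\frac{\bar\alpha}{1+\mu\bar\alpha\,(s-\lceil n/2\rceil)_+/4},
$$

with $\bar\alpha=\alpha_{\max}$ when $\omega=0$.

## 4 Convergence Results

Throughout, $c$ and $C$ are positive universal constants, and $\lesssim$ hides such a constant.

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Each $\nabla J_k$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** Each oracle call uses a fresh independent seed. It satisfies $\mathbb E\hat g_k(\theta)=\nabla J_k(\theta)$ and $\mathbb E\|\hat g_k(\theta)-\nabla J_k(\theta)\|^2\le\sigma^2$.

**Assumption 3 (PL condition up to level $D$).** For some $\mu\in(0,L]$ and $D\in[\Delta,\infty]$,

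$$\|\nabla J(\theta)\|^2\ge2\mu(J^*-J(\theta))\qquad\text{whenever }J^*-J(\theta)\le D.$$

**Assumption 4 (Client similarity).** For some $B,\zeta\in[0,\infty]$ and $\delta\in[\mu,2L]$, each difference $u_k=J_k-J$ satisfies $|u_k|\le B$ and $\|\nabla u_k\|\le\zeta$ everywhere, and $\nabla u_k$ is $\delta$-Lipschitz.

*Remark.* Assumption 4 always holds with $(B,\zeta,\delta)=(\infty,\infty,2L)$, so arbitrary heterogeneity is allowed. No individual $J_k$ needs to be PL. The case $D=\infty$ is the global PL condition used in [1]. The next proposition explains why we drop the gradient bound of [1] and allow finite $D$.

**Proposition 4.1.** *Suppose Assumptions 1 and 3 hold with $D=\infty$. If $J$ or $\nabla J$ is bounded, then $J$ is constant.*

Our rate involves the quantities

$$Z=\frac{\zeta^2\wedge2\delta B}{\mu},\qquad V=\frac{\kappa\sigma^2}{\mu\tau T}.$$

For $a>0$, define

$$
\mathcal E_a=\Delta e^{-a\tau T/\kappa}+(\Delta\wedge Z)\,e^{-a\mu T/\delta}+(\Delta\wedge V)\,e^{-aT/\kappa}+\Delta\wedge\frac VK. \tag{3}
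$$

### 4.2 Convergence and Sample Complexity

Two lemmas lead to the convergence theorem. Proofs are in Appendices A and B.

For each iterate $\theta$ of Algorithm 1, including the inner iterates of Phase II, let $\chi$ be the indicator that $\theta$ and all earlier iterates have gap at most $D$. We call $r=\mathbb E[\chi\,(J^*-J(\theta))]$ the *residual* at that iterate. If $D=\infty$, it is simply the expected gap.

**Lemma 4.1 (Bounded Local Bias).** *Under Assumptions 1–4, the following hold.*

*(a) $\|\nabla J_k-\nabla J\|^2\le\mu Z$ everywhere.*

*(b) Let $x_0,\dots,x_\tau$ be the inner iterates of one iteration of Phase II, with indicators $\chi_i$. Put $m_i=\nabla J_1(x_i)+\bar g-g_1$ and $\Sigma=\sum_{i<\tau}\mathbb E\chi_i\|m_i\|^2$. Then for $i<\tau$,*

$$\mathbb E\chi_i\|m_i-\nabla J(x_i)\|^2\le\frac{\Sigma+9\sigma^2}{4\tau}.$$

**Lemma 4.2 (One-Iteration Progress).** *Under Assumptions 1–4, consider an iteration of any phase with step $\alpha\le\alpha_{\max}$. Let $r$ and $r'$ be the residuals before and after it, and let $q$ be the probability that $\chi$ drops to zero during it. With the convention $Dq=0$ for $D=\infty$,*

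$$r'+\tfrac34Dq\le(1-\mu\alpha/2)\,r+\alpha b+\alpha^2v.$$

*Remark.* In Phase II, the progress of the local steps pays for their drift. This is why $b$ does not depend on the heterogeneity in that phase.

**Theorem 4.1 (Convergence of Phased FedRLHF).** *Under Assumptions 1–4, there is an event $\mathcal G$ of probability at least $1-10\Delta/D$ such that the output of Algorithm 1 satisfies*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(J^*-J(\hat\theta))\big]\lesssim\mathcal E_{1/112}.$$

*In particular, if $D=\infty$, then $\mathbb E[J^*-J(\hat\theta)]\lesssim\mathcal E_{1/112}$.*

The terms of (3) have the following meaning.

1. **Initial gap.** It decays exponentially in the number $\tau T$ of sequential steps.
2. **Client diversity.** Local training reduces it to the level $Z$. Every further $O(\delta/\mu)$ rounds reduce it by a constant factor.
3. **Noise.** One client alone reaches the noise level $V$. The level moves toward $V/K$ on a time scale of $\kappa$ rounds.

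For all parameter values, $\mathcal E_{1/112}\lesssim\kappa\Delta/T+\sigma^2/(\mu K)$, which is at most a constant times (1). Indeed, for $T\le\kappa$ each term of (3) is at most $\Delta$. For $T>\kappa$ the first three terms are $O(\kappa\Delta/T)$, and $V/K\le\sigma^2/(\mu K)$.

**Theorem 4.2 (Round and Sample Complexity).** *Suppose Assumptions 1–4 hold with $D=\infty$. Let $0<\epsilon\le\Delta/2$ and $\nu=\sigma^2/(\mu\tau)$, and define*

$$
\mathcal T(\epsilon)=1+\frac\kappa\tau\log\frac\Delta\epsilon+\frac\delta\mu\log_+\frac{\Delta\wedge Z}{\epsilon}+\kappa\log\Big(1+\frac{\Delta\wedge\nu}{\epsilon}\Big)+\frac{\kappa\nu}{K\epsilon}.
$$

*With $T=\lceil112\,\mathcal T(\epsilon)\rceil$ rounds, Algorithm 1 has expected gap $O(\epsilon)$. Its total number of oracle calls is*

$$O\Big(\frac{\kappa\sigma^2}{\mu\epsilon}+K\tau\kappa\log\frac\Delta\epsilon\Big).$$

The corresponding bound in [1] is of order $\epsilon^{-2}$. It requires $K$ to grow like $1/\epsilon$ and $\lambda H_{\max}=O(\epsilon/\kappa)$. Theorem 4.2 needs neither condition.

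## 5 Personalization–Communication Trade-off Analysis

We now show that the rate (3) cannot be improved, and then specialize it to human feedback. Proofs are in Appendix C.

### 5.1 Definitions and Preliminaries

**Definition 5.1 (Minimax Gap).** For fixed parameters $K,\tau,T,L,\mu,\sigma,\Delta,B,\zeta,\delta$, let

$$\epsilon^*=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E[J^*-J(\hat\theta)].$$

An instance consists of objectives and oracles on $\mathbb R^d$ that satisfy Assumptions 1–4 with $D=\infty$ and have gap at most $\Delta$ at $\theta_0=0$.

### 5.2 The Matching Lower Bound

**Theorem 5.1 (Minimax Optimality).** *There are universal constants $\kappa_0,c,C$ with the following property. Let $K\ge2$ and $\delta\ge\kappa_0\mu$. In every sufficiently large dimension, every algorithm has an instance on which*

$$\Pr\big[J^*-J(\hat\theta)\ge c\,\mathcal E_C\big]\ge\tfrac9{10}.$$

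*Consequently,*

$$\mathcal E_C\lesssim\epsilon^*\lesssim\mathcal E_{1/112}.$$

*Moreover, for $0<\epsilon\le\Delta/2$, achieving $\epsilon^*\le c\epsilon/2$ requires $T\gtrsim\mathcal T(\epsilon)$.*

*If we assume only $\kappa\ge\kappa_0$, the lower bounds hold with the terms containing $Z$ removed, even for identical clients.*

Thus $\mathcal T(\epsilon)$ is the round complexity, up to constant factors in $T$ and $\epsilon$. The theorem also gives the cost of linear speedup. When $V\le\Delta$, the third term of (3) falls to the level $V/K$ only after order $\kappa\log K$ rounds. This many rounds are needed even for identical clients and arbitrarily large $\tau$.

### 5.3 Impact of Human Feedback

**Theorem 5.2 (Impact of Human Feedback).** *Let $K\ge2$ and $\kappa\ge\kappa_0$. Consider the RLHF problems that satisfy Assumptions 1–3 with $D=\infty$ and whose MDPs differ only in their feedback, with $|H_k|\le H_{\max}$. Their minimax gap lies between $c\,\mathcal E_C$ and $C\,\mathcal E_{1/112}$, where (3) is evaluated at*

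$$\delta=2L,\qquad Z=\frac{\kappa\lambda H_{\max}}{1-\gamma}.$$

This is the rate (2). It has two consequences.

1. **The factor $\kappa$ in the feedback term of (1) is necessary at first.** The client objectives differ by at most $2\lambda H_{\max}/(1-\gamma)$. Yet for $T\le\kappa$, every algorithm has a worst-case gap of order at least $\Delta\wedge\frac{\kappa\lambda H_{\max}}{1-\gamma}$. This holds with exact gradients and any number of local steps.
2. **Feedback costs rounds but does not limit accuracy.** Its contribution to $\mathcal T(\epsilon)$ is $\Theta(\kappa\log_+((\Delta\wedge Z)/\epsilon))$. For fixed $\gamma$, the side condition $\lambda H_{\max}=O(\epsilon/\kappa)$ of [1] is therefore the threshold below which feedback needs no additional rounds.

## 6 Conclusion and Future Work

We have replaced the bound (1) by the minimax rate (3). The upper bound is for Algorithm 1, and we do not claim it for the plain parameter averaging of [1].

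Some questions remain. For $\delta<\kappa_0\mu$ and $\kappa\ge\kappa_0$, our round bounds may differ by an additive $O(\log_+((\Delta\wedge Z)/\epsilon))$. The step sizes use the problem parameters, and a parameter-free method would be useful. Finally, the lower bound concerns gradient oracles in high dimension, and its MDPs have continuous actions and unbounded intrinsic rewards. Structured policy classes may allow faster rates.

## Appendix A. Proofs of useful lemmas

If $u\ge0$ on a Euclidean space and $\nabla u$ is $\Lambda$-Lipschitz, then

$$\|\nabla u\|^2\le2\Lambda u. \tag{4}$$

This follows from $0\le u(x-\nabla u(x)/\Lambda)\le u(x)-\|\nabla u(x)\|^2/(2\Lambda)$.

**Proof of Proposition 4.1.** By the PL inequality, a bounded gradient makes $J$ bounded. So in either case $J_{\inf}=\inf J$ is finite. Applying (4) to $J-J_{\inf}$ and using PL gives $\mu(J^*-J)\le L(J-J_{\inf})$ everywhere. Along a sequence with $J\to J_{\inf}$, this yields $J^*=J_{\inf}$. ∎

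All second moments below are finite, since the gradients grow at most linearly.

**Proof of Lemma 4.1.** (a) If $B<\infty$, apply (4) to $B+u_k$ and to $B-u_k$. Averaging the two inequalities gives $\|\nabla u_k\|^2\le2\delta B$. We also have $\|\nabla u_k\|^2\le\zeta^2$.

(b) Put $\eta=\alpha_s/\tau$, so that $\delta\eta\tau\le1/4$. Write $x_{j+1}=x_j+\eta(m_j+\xi_j)$, where $\xi_j$ is the oracle noise. If $\chi_i=1$, then $\chi_j=1$ for all $j<i$. Hence

$$
\mathbb E\chi_i\|x_i-x_0\|^2\le\eta^2\,\mathbb E\Big\|\sum_{j<i}\chi_j(m_j+\xi_j)\Big\|^2\le2\eta^2\tau(\Sigma+\sigma^2).
$$

The last step uses Cauchy–Schwarz for the $m_j$ and orthogonality of the martingale differences $\chi_j\xi_j$.

The polling error $\xi'=\bar g-g_1+\nabla u_1(x_0)$ satisfies

$$\mathbb E\|\xi'\|^2\le\Big[\Big(1-\frac1K\Big)^2+\frac{K-1}{K^2}\Big]\frac{\sigma^2}{\tau}\le\frac{\sigma^2}\tau.$$

Since $m_i-\nabla J(x_i)=\nabla u_1(x_i)-\nabla u_1(x_0)+\xi'$, we obtain

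$$
\mathbb E\chi_i\|m_i-\nabla J(x_i)\|^2\le4\delta^2\eta^2\tau(\Sigma+\sigma^2)+\frac{2\sigma^2}\tau\le\frac{\Sigma+9\sigma^2}{4\tau}.\qquad∎
$$

**Proof of Lemma 4.2.** Let $F=J^*-J$. Consider a single step $x^+=x+\eta(m+\xi)$ with $\eta\le1/(2L)$. Here $m$ is determined by the past, and $\xi$ has conditional mean zero and conditional second moment at most $\varsigma^2$. By smoothness,

$$
\begin{aligned}
\mathbb E[F(x^+)\mid\text{past}]&\le F(x)-\eta\langle\nabla J(x),m\rangle+\tfrac{L\eta^2}2(\|m\|^2+\varsigma^2)\\
&\le F(x)-\tfrac\eta2\|\nabla J(x)\|^2-\tfrac\eta4\|m\|^2+\tfrac\eta2\|m-\nabla J(x)\|^2+\tfrac{L\eta^2\varsigma^2}2.
\end{aligned}
$$

Multiply by $\chi$, apply Assumption 3, and use $\chi F(x^+)\ge\chi^+F(x^+)+D(\chi-\chi^+)$. Taking expectations gives

$$
r^++D\,\mathbb E(\chi-\chi^+)\le(1-\mu\eta)r-\tfrac\eta4\mathbb E\chi\|m\|^2+\tfrac\eta2\mathbb E\chi\|m-\nabla J(x)\|^2+\tfrac{L\eta^2\varsigma^2}2. \tag{5}
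$$

In Phase I, take $\eta=\alpha$, $m=\nabla J_1(x)$ and $\varsigma=\sigma$, and use Lemma 4.1(a). In Phase III, take $\eta=\alpha$, $m=\nabla J(x)$ and $\varsigma^2=\sigma^2/(K\tau)$.

In Phase II, unroll (5) over the $\tau$ inner steps, with $\eta=\alpha/\tau$. Since $\mu\alpha\le\delta\alpha\le1/4$, the weights $(1-\mu\eta)^{\tau-1-i}$ lie in $[3/4,1]$. Lemma 4.1(b) then gives

$$
r'+\tfrac34Dq\le e^{-\mu\alpha}r-\tfrac{3\eta}{16}\Sigma+\tfrac\eta8(\Sigma+9\sigma^2)+\tfrac{L\eta^2\tau\sigma^2}2.
$$

The total coefficient of $\Sigma$ is negative, and $e^{-\mu\alpha}\le1-\mu\alpha/2$. The remaining terms equal $\alpha b+\alpha^2v$. ∎

## Appendix B. Proofs of main theorems for convergence and sample complexity

**Proof of Theorem 4.1.** Let $\mathcal G$ be the event that the final indicator $\chi$ equals 1.

**Step 1: One phase.** Consider a phase that is not skipped. Let $r_s$ be the residual after $s$ iterations, and put $y_s=r_s-2b/\mu$. By Lemma 4.2,

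$$y_{s+1}\le(1-\mu\alpha_s/2)y_s+\alpha_s^2v.$$

Put $n_0=\lceil n/2\rceil$ and $\tilde r=r_0e^{-\mu\bar\alpha n/4}$. For $s\ge n_0$ we have $\alpha_s=4/(\mu t_s)$, where $t_s=4/(\mu\bar\alpha)+s-n_0\ge8$. We claim that

$$y_s\le\tilde r+\frac{16v}{\mu^2t_s}\qquad(n_0\le s\le n).$$

The first $n_0$ steps have size $\bar\alpha$, so $y_{n_0}\le\tilde r+2\bar\alpha v/\mu$. This proves the claim at $n_0$. The induction step follows from $(1-2/t)/t+1/t^2\le1/(t+1)$.

Since $t_n\ge n/2$, we conclude that

$$r_n\le\tilde r+\omega=r_0\max\{e^{-\mu\alpha_{\max}n/4},\ \omega/\Delta\}+\omega.$$

A phase therefore increases the residual by at most $\Delta$, so every phase starts with $r_0\le3\Delta$. Whether or not the phase is skipped,

$$r_{\rm end}\le r_0e^{-\mu\alpha_{\max}n/4}+4(\Delta\wedge\omega). \tag{6}$$

**Step 2: Combining the phases.** Since $M\ge T/7$ and $\sigma^2/(\mu\tau)=VT/\kappa$,

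$$\omega_{\rm I}\le Z+112V,\qquad\omega_{\rm II}\le112V(1+T/\kappa),\qquad\omega_{\rm III}\le112V/K.$$

Put $A=e^{-\tau T/(56\kappa)}$ and $A'=e^{-\mu T/(112\delta)}$. The contraction factors in (6) for the three phases are at most $A$, $A+A'$ and $e^{-T/(56\kappa)}$. Hence

$$
\begin{aligned}
r_{\rm I}&\lesssim\Delta A+\Delta\wedge Z+\Delta\wedge V,\\
r_{\rm II}&\lesssim\Delta A+(\Delta\wedge Z)A'+(\Delta\wedge V)(1+T/\kappa),\\
r_{\rm III}&\lesssim r_{\rm II}\,e^{-T/(56\kappa)}+\Delta\wedge(V/K)\lesssim\mathcal E_{1/112}.
\end{aligned}
$$

The last step uses $(1+x)e^{-x/112}\le112$ for $x\ge0$. If $T\le3$, then $\mu T/\delta\le3$ and $T/\kappa\le3$, so already $r_{\rm I}\lesssim\mathcal E_{1/112}$.

**Step 3: The probability of $\mathcal G$.** In an executed phase with $\omega>0$, put $l=\log(\Delta/\omega)$. Then

$$\sum_s(\alpha_sb+\alpha_s^2v)\le\frac{4lb}\mu+\frac{16l^2v}{\mu^2n}\le\omega\Big(2l+\frac{l^2}2\Big)\le2\omega e^l=2\Delta.$$

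If $\omega=0$, the sum is zero. Summing Lemma 4.2 over all iterations gives $\frac34D\Pr(\mathcal G^c)\le7\Delta$, and the stated probability bound follows. ∎

**Proof of Theorem 4.2.** If $T\ge112\,\mathcal T(\epsilon)$, the first, second and fourth terms of $\mathcal E_{1/112}$ are each at most $\epsilon$. For the third term, put $x=T/\kappa$, so that $V=\nu/x$.

- If $\nu\le\epsilon$, then $x\ge112\log(1+\nu/\epsilon)\ge\nu/\epsilon$, so $V\le\epsilon$.
- If $\nu>\epsilon$, then $x\ge1$, and the term is at most $(\Delta\wedge\nu)e^{-x/112}\le\epsilon$.

Theorem 4.1 now gives expected gap $O(\epsilon)$. Every term of $\mathcal T(\epsilon)$ except the last is $O(\kappa\log(\Delta/\epsilon))$. Multiplying by $K\tau$ gives the sample bound. ∎

## Appendix C. Proofs of main theorems for optimality and personalization

We construct losses to be minimized and change their sign at the end. Auxiliary symbols in this appendix are independent of those in Appendices A and B. The scalar functions we construct have locally Lipschitz gradients, so it suffices to bound their Hessians almost everywhere.

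### C.1 A monotone PL chain

Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define

$$
\varphi(t)=\begin{cases}(1-t)_+^2/18,&t\ge-2,\\1-(t+5)_+^2/18,&t\le-2,\end{cases}
\qquad w(t)=(-1-t)_+^2.
$$

Both functions are nonincreasing and have Lipschitz derivatives. Also $0\le\varphi\le1$, and $\varphi'$ is bounded. We have $w=w'^2/4$ everywhere, $\varphi=\frac92\varphi'^2$ for $t\ge-2$, and $\varphi\le w$ for $t\le-2$. Hence

$$\varphi+w\le5(\varphi'^2+w'^2). \tag{7}$$

Let $\ell,m,P$ be positive integers. Put $N=P+\ell+1$ and $a_i=e^{-i/\ell}$ for $i\ge0$. Then

$$\sum_{i'>i}a_{i'}^2\le\frac{a_i^2}{e^{2/\ell}-1}\le\frac{\ell a_i^2}2. \tag{8}$$

A vector $y\in\mathbb R^{Nm}$ consists of $N$ blocks of $m$ coordinates. Put $t_{ij}=\sqrt m\,y_{ij}/a_i$ and

$$
\bar\varphi_i=\frac1m\sum_j\varphi(t_{ij}),\quad\bar w_i=\frac1m\sum_jw(t_{ij}),\quad s_i=\frac1m\sum_jS(t_{ij}),\quad z_i=S(s_i),
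$$

with $s_0=z_0=1$. The links $\psi_i$ and the chain $f$ are

$$
\psi_i=a_i^2z_{i-1}(1-\bar\varphi_i),\qquad f_i=a_i^2-\psi_i+a_i^2\bar w_i\ge0,\qquad f=\sum_{i=1}^Nf_i.
$$

Let $y^*$ be the point with all $t_{ij}=1$. By (8), $\|y^*\|^2\le\ell/2$.

**Lemma C.1 (Properties of the Chain).**

*(a) $\nabla f$ is $L_0$-Lipschitz for a universal $L_0\ge1$.*

*(b) $f(y^*)=0$, $f(0)\le\ell/2$, and $\langle\nabla f(y),y-y^*\rangle\ge0$ for all $y$.*

*(c) $f\le365\,\ell\,\|\nabla f\|^2$.*

*(d) If $z_i(y)=0$ for all $i>P$, then $f(y)\ge\ell e^{-4-2P/\ell}$.*

*Proof.* (a) A block average $\frac1m\sum_ju(t_{ij})$ has gradient norm at most $\sup|u'|/a_i$. Its Hessian is $a_i^{-2}\operatorname{diag}(u''(t_{ij}))$. Thus $\bar\varphi_i$, $s_i$ and $z_i$ take values in $[0,1]$ and have gradients $O(1/a_i)$ and Hessians $O(1/a_i^2)$.

Since $a_i\le a_{i-1}$, the Hessians of $\psi_i$ and $a_i^2\bar w_i$ are $O(1)$. They involve only blocks $i-1$ and $i$. Summing odd and even $i$ separately proves (a).

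(b) The first two claims follow from the definition and (8). Every $f_i$ is nonincreasing in every coordinate, and $\partial f/\partial y_{ij}=0$ when $t_{ij}\ge1$. So every coordinate contributes a nonnegative amount to the inner product.

(c) Let $\nabla_i$ denote the gradient in block $i$. By monotonicity, the derivatives of different summands cannot cancel. Therefore

$$
\|\nabla_if\|^2\ge\|\nabla_if_i\|^2\ge\frac{a_i^2}m\sum_j\big(z_{i-1}^2\varphi'(t_{ij})^2+w'(t_{ij})^2\big).
$$

If $z_{i-1}=1$, then (7) gives $f_i=a_i^2(\bar\varphi_i+\bar w_i)\le5\|\nabla_if\|^2$. In every case, $f_i\le a_i^2+5\|\nabla_if\|^2$.

If all $z_i$ equal 1, we are done. Otherwise let $i_0$ be the first index with $z_{i_0}<1$. Then $s_{i_0}<1/2$, so more than half of the $t_{i_0j}$ are below $1/2$. Hence $\bar\varphi_{i_0}\ge1/144$. Since $z_{i_0-1}=1$, it follows that $a_{i_0}^2\le720\|\nabla f\|^2$. By (8),

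$$f\le5\|\nabla f\|^2+\sum_{i>i_0}a_i^2\le(5+360\ell)\|\nabla f\|^2.$$

(d) Each of the $\ell$ summands with $P+2\le i\le N$ is at least $a_N^2\ge e^{-4-2P/\ell}$. ∎

### C.2 Bounded feedback that hides a link

For $\beta\in[-2,2]^N$, define

$$Q_i=\sum_{i'=i}^Na_{i'}^2z_{i'}\quad(0\le i\le N),\qquad h_\beta=\sum_{i=1}^N\beta_i\psi_ie^{-Q_i}.$$

**Lemma C.2 (Uniform Bounds on the Feedback).** *The quantities $|h_\beta|$, $\|\nabla h_\beta\|$ and $\operatorname{Lip}(\nabla h_\beta)$ are bounded by a universal constant.*

*Proof.* We have $0\le\psi_i\le a_{i-1}^2z_{i-1}=Q_{i-1}-Q_i\le1$. Therefore

$$\sum_i\psi_ie^{-Q_i/2}\le e^{1/2}\sum_i\int_{Q_i}^{Q_{i-1}}e^{-u/2}\,du\le4. \tag{9}$$

In particular, $|h_\beta|\le8$.

The Hessian of $Q_i$ is block diagonal with norm $O(1)$. Both $Q_i$ and $\psi_i$ are nonnegative, so (4) gives $\|\nabla Q_i\|\lesssim\sqrt{Q_i}$ and $\|\nabla\psi_i\|\lesssim\sqrt{\psi_i}$. Consequently the gradient and the Hessian of $e^{-Q_i}$ have norm $O((1+Q_i)e^{-Q_i})=O(e^{-Q_i/2})$.

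Let $v$ be a unit vector, and let $v_{[i]}$ be its restriction to blocks $i-1$ and $i$. Then $\sum_i\|v_{[i]}\|^2\le2$. The product rule gives

$$
|v^\top\nabla^2h_\beta\,v|\lesssim\sum_i\|v_{[i]}\|^2+\sum_i\|v_{[i]}\|\sqrt{\psi_i}\,e^{-Q_i/2}+\sum_i\psi_ie^{-Q_i/2}\lesssim1,
$$

by Cauchy–Schwarz and (9). Finally, applying (4) to $8+h_\beta$ bounds the gradient. ∎

We use two types of instance. In both, client $k$ has a loss $f+h_k$ with $\sum_kh_k=0$. Its oracle is $\Gamma_k(y,j)$, where the seed $j$ is uniform on $[m]$.

**Type H (different clients, exact gradients).** Let $m=1$ and $K\ge2$. Let $K_i$ be the number of clients $k$ with $k\equiv i\pmod2$. Put

$$\beta^k_i=\begin{cases}1,&k\equiv i\pmod2,\\-K_i/(K-K_i),&\text{otherwise.}\end{cases}$$

Then $|\beta_i^k|\le2$ and $\sum_k\beta_i^k=0$. Set $h_k=h_{\beta^k}$ and $\Gamma_k=\nabla(f+h_k)$.

**Type N (identical clients, noisy gradients).** Set $h_k=0$ and

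$$I(y)=1+\max\{i\in\{0,\dots,N\}:s_i(y)>1/4\}.$$

If $I(y)=N+1$, let $\Gamma_k(y,j)=\nabla f(y)$. Otherwise let

$$\Gamma_k(y,j)=\nabla\big[f+a_I^2z_{I-1}(\varphi(t_{Ij})-\bar\varphi_I)\big](y), \tag{10}$$

where $I=I(y)$ is held fixed during differentiation. The added term averages to zero over $j$, so the oracle is unbiased. Its error has norm $O(a_I^2(1/a_{I-1}+\sqrt m/a_I))=O(\sqrt m)$. The error is zero if $m=1$.

### C.3 What the clients can learn

A *state* is a pair $(p,W)$ with $p\ge0$, $W\subseteq[m]$ and $|W|\le m/4$. Its *known coordinates* are all of blocks $1,\dots,p$, together with the coordinates $W$ of block $p+1$. A point $y$ is *quiet* for the state if $|t_{ij}|<1/4$ at every unknown coordinate.

Every client starts in state $(0,\varnothing)$. We may assume that it makes exactly $\tau$ queries per round. States change by four rules.

- In type N, a query with seed $j$ adds $j$ to the client's set $W$.
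- In type H, a query by client $k$ increases $p$ by one if $k\not\equiv p+1\pmod2$. Otherwise it changes nothing.
- At the end of a round, every client receives the union of all known sets.
- Whenever an update makes $|W|>m/4$, the block is *completed* and the state becomes $(p+1,\varnothing)$.

The states depend only on the seeds, and not on the query points.

**Lemma C.3 (Limited Progress).**

*(a) In type H, the final state has $p\le T$. In type N, it has*

$$p\le\min\{4K\tau T/m,\ 2T+4\tau T/m\}.$$

*(b) Let $y$ be quiet for the state $(p,W)$ of client $k$, with $p<N$. Let $\Pi$ project onto the coordinates known to that client after a query with seed $j$. Then*

$$\Gamma_k(y,j)=\Pi\,\Gamma_k(\Pi y,j).$$

*Proof.* (a) In type H, parity prevents a client from advancing twice in a round.

In type N, each query inserts into one block, and completing a block takes more than $m/4$ insertions. This gives the first bound. Within a round, a client completes at most $1+4\tau/m$ blocks, and the union completes at most one more. This gives the second bound.

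(b) The quiet points form an open set that contains both $y$ and $\Pi y$. On this set, all $s_i$, $z_i$ and $\bar w_i$ depend only on known coordinates. Moreover $s_{p+1}\le|W|/m\le1/4$, and $s_i=0$ for $i>p+1$. Hence $z_i=0$ for $i>p$, and $\psi_i=0$ for $i>p+1$. So $f$ depends on unknown coordinates only through the term $a_{p+1}^2z_p\bar\varphi_{p+1}$ in $-\psi_{p+1}$.

In type H, the $Q_i$ depend only on known coordinates, and $Q_{p+1}=0$. The coefficient of $\psi_{p+1}$ in $f+h_k$ is therefore $\beta^k_{p+1}-1$. It vanishes if $k\equiv p+1\pmod 2$. Otherwise the query makes block $p+1$ known. In both cases, $f+h_k$ depends on the quiet set only through $\Pi y$.

In type N, the index $I$ depends only on known coordinates, and $I\le p+1$. There are two cases.

- If $I=p+1$, then (10) replaces $\bar\varphi_{p+1}$ by $\varphi(t_{p+1,j})$, and this coordinate is known after the query.
- If $I\le p$, then $s_p\le1/4$, so $z_p=0$ and $\nabla z_p=0$. The term $z_p\bar\varphi_{p+1}$ then has zero gradient, and the added term in (10) involves only known blocks. ∎

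### C.4 Embedding in high dimension

Put $r=2\sqrt\ell$, so that $r\ge2\|y^*\|$. Fix a smooth function $\vartheta$ with $\vartheta(u)=u$ on $[0,2]$, $0\le\vartheta'\le1$, and $\vartheta$ constant on $[3,\infty)$. Define

$$\rho(x)=r\,\vartheta(\|x\|/r)\,\frac{x}{\|x\|},\qquad\rho(0)=0.$$

This map is the identity on the ball of radius $2r$. Uniformly in the dimension, it satisfies $\|\rho\|\le3r$, $\|\mathrm D\rho\|\le1$ and $\operatorname{Lip}(\mathrm D\rho)\lesssim1/r$.

For $U\in\mathbb R^{d\times Nm}$ with orthonormal columns, put

$$
Y(x)=U^\top\rho(x),\quad\operatorname{pen}(x)=4L_0(\|x\|-r)_+^2,\quad\Phi=f\circ Y+\operatorname{pen},\quad\Phi_k=\Phi+h_k\circ Y.
$$

The oracle for $\Phi_k$ returns

$$\mathrm D\rho(x)^\top U\,\Gamma_k(Y(x),j)+\nabla\operatorname{pen}(x). \tag{11}$$

It is unbiased. Its error has norm $O(\sqrt m)$ and is zero if $m=1$.

**Lemma C.4 (The Embedded Instance).** *There is a universal $C_0\ge1$ such that $\Phi$, every $\Phi_k$ and every $h_\beta\circ Y$ are $C_0$-smooth. The values and gradients of $h_\beta\circ Y$ are $O(1)$. Moreover,*

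$$\min\Phi=0,\qquad\Phi(0)\le\ell/2,\qquad\Phi\le730\,\ell\,\|\nabla\Phi\|^2\ \text{ on }\mathbb R^d.$$

*Proof.* Since $y^*$ minimizes $f$ and $\|Y-y^*\|\le4r$, we have $\|\nabla f(Y)\|\le4L_0r$ and $f(Y)\le8L_0r^2$. For $u\in\{f,h_\beta\}$,

$$\operatorname{Lip}(\nabla(u\circ Y))\le\operatorname{Lip}(\nabla u)+\operatorname{Lip}(\mathrm D\rho)\sup_x\|\nabla u(Y(x))\|\lesssim1.$$

The penalty is $8L_0$-smooth. Together with Lemma C.2, this proves the smoothness and boundedness claims. Also $\Phi\ge0$, $\Phi(Uy^*)=0$ and $\Phi(0)=f(0)$. It remains to prove the PL inequality.

For $\|x\|\le r$, it is Lemma C.1(c).

For $r<\|x\|<2r$, put $y=U^\top x$, so that $\nabla\Phi=U\nabla f(y)+\nabla\operatorname{pen}$. By Lemma C.1(b),

$$\frac{\langle U\nabla f(y),x\rangle}{\|x\|}\ge\frac{\langle\nabla f(y),y^*\rangle}{\|x\|}\ge-\frac{\|\nabla f(y)\|}2.$$

Since $\nabla\operatorname{pen}$ is a positive multiple of $x$, it follows that

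$$\|\nabla\Phi\|^2\ge\tfrac12\big(\|\nabla f(y)\|^2+\|\nabla\operatorname{pen}\|^2\big).$$

Now use Lemma C.1(c) and $\operatorname{pen}\le\|\nabla\operatorname{pen}\|^2$.

For $\|x\|\ge2r$, we have $\|\nabla\Phi\|\ge4L_0\|x\|-4L_0r\ge2L_0\|x\|$ and $\Phi\le6L_0\|x\|^2$. Thus $\Phi\le2\|\nabla\Phi\|^2$. ∎

**Lemma C.5 (Randomized Algorithms).** *Suppose $P$ is at least the applicable bound in Lemma C.3(a), and $d$ is large enough. For every algorithm using the oracles (11), there is a matrix $U$ such that the output $\hat x$ satisfies*

$$\Pr\big[\Phi(\hat x)\ge\ell e^{-4-2P/\ell}\big]\ge\tfrac9{10}.$$

*Proof.* Draw $U$ uniformly. Condition on the algorithm's randomness and on all oracle seeds, which fixes all states.

Consider a simulated run in which $\Gamma_k(Y(x),j)$ in (11) is replaced by $\Pi\Gamma_k(\Pi Y(x),j)$, with $\Pi$ as in Lemma C.3. A simulated reply depends only on the query and on the columns of $U$ known after that query. By induction, each simulated query is a function of the columns known to its client beforehand. Likewise, the simulated output is a function of the columns known in the final state.

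Let $x$ be one of these $K\tau T+1$ points, and condition on the corresponding known columns. Each unknown column $U_{ij}$ is uniform on the unit sphere of a subspace of dimension at least $d-Nm$. Hence

$$\mathbb E\langle U_{ij},\rho(x)\rangle^2\le\frac{9r^2}{d-Nm}.$$

The point $Y(x)$ can fail to be quiet only if one of these inner products has magnitude at least $a_N/(4\sqrt m)$. By Markov's inequality and a union bound, the probability that any of the points fails is at most

$$(K\tau T+1)\,Nm\cdot\frac{144\,r^2m}{a_N^2(d-Nm)}.$$

This is at most $1/10$ for large $d$.

If none fails, Lemma C.3(b) and induction show that the real and simulated runs coincide. Then $Y(\hat x)$ is quiet for a state with $p\le P$, so $z_i(Y(\hat x))=0$ for all $i>P$. Lemma C.1(d) gives the bound on $\Phi(\hat x)$. Finally, averaging over $U$ yields a fixed matrix with the stated probability. ∎

### C.5 Proof of Theorem 5.1

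**Step 1: Scaling.** Put $\kappa_1=1460\,C_0$ and $\kappa_0=2\kappa_1$. Given $\Lambda\in[\kappa_1\mu,L]$ and $X\in(0,\Delta]$, set

$$
\ell=\Big\lfloor\frac{\Lambda}{\kappa_1\mu}\Big\rfloor\ge\frac{\Lambda}{2\kappa_1\mu},\qquad
J_k(\theta)=-\frac X\ell\,\Phi_k\Big(\theta\sqrt{\frac{\ell\Lambda}{C_0X}}\Big),
$$

and scale the oracles accordingly. Values are multiplied by $X/\ell\lesssim\mu X/\Lambda$. Squared gradients are multiplied by $X\Lambda/(C_0\ell)\lesssim\mu X$. Lemma C.4 gives the following properties.

- Each $J_k$ and each $u_k=J_k-J$ is $\Lambda$-smooth.
- We have $J^*=0$ and $J^*-J(0)\le X/2\le\Delta$.
- Everywhere, $\|\nabla J\|^2\ge\frac{\Lambda}{730C_0\ell}(J^*-J)\ge2\mu(J^*-J)$.
- In type H, the oracles are exact, $|u_k|\lesssim\mu X/\Lambda$ and $\|\nabla u_k\|^2\lesssim\mu X$.
- In type N, $u_k=0$. The squared oracle error is $O(m\mu X)$, and it is zero if $m=1$.

By Lemma C.5, every algorithm has such an instance on which, with probability at least $9/10$,

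$$J^*-J(\hat\theta)\ge Xe^{-4-2P/\ell}. \tag{12}$$

**Step 2: One instance for each term.** For a small universal constant $c_1\in(0,1]$, make the following choices. Rows with $X=0$ are omitted.

| Term of (3) | Type | $\Lambda$ | $m$ | $X$ | $P$ |
|---|---|---|---|---|---|
| 1 | N | $L$ | $1$ | $\Delta$ | $6\tau T$ |
| 2 | H | $\delta/2$ | $1$ | $c_1(\Delta\wedge Z)$ | $T$ |
| 3 | N | $L$ | $\lceil\tau T/\ell\rceil$ | $c_1(\Delta\wedge V)$ | $2T+4\ell$ |
| 4 | N | $L$ | $\lceil K\tau T/\ell\rceil$ | $c_1(\Delta\wedge\frac VK)$ | $4\ell$ |

Each $P$ is admissible by Lemma C.3(a). Each $\Lambda$ is admissible because $\kappa_1\mu\le\delta/2\le L$. We check Assumptions 2 and 4.

- Row 1 has identical clients and no noise.
- In row 2, $\mu X\le c_1\zeta^2$ and $\mu X/\Lambda\le4c_1B$. So Assumption 4 holds for small $c_1$.
- In row 3, there is no noise if $m=1$. Otherwise $m\le2\tau T/\ell\lesssim\tau T/\kappa$, so $m\mu X\lesssim c_1\sigma^2$. So Assumption 2 holds for small $c_1$.
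- Row 4 is the same as row 3, with $K\tau T$ in place of $\tau T$.

Since $\ell\gtrsim\Lambda/\mu$, the right side of (12) in each row is at least a constant times the corresponding term of $\mathcal E_C$, for a universal $C$. The largest term is at least $\mathcal E_C/4$. This proves the probability bound, and hence $\epsilon^*\ge0.9\,c\,\mathcal E_C$. The upper bound on $\epsilon^*$ is Theorem 4.1.

Rows 1, 3 and 4 use identical clients and need only $\kappa\ge\kappa_1$. This gives the last statement of the theorem.

**Step 3: Rounds.** Suppose $\epsilon^*\le c\epsilon/2$ with $\epsilon\le\Delta/2$. Then every term of $\mathcal E_C$ is at most $\epsilon$. The first, second and fourth terms give

$$T\ge\frac{\kappa}{C\tau}\log\frac\Delta\epsilon,\qquad T\ge\frac{\delta}{C\mu}\log_+\frac{\Delta\wedge Z}\epsilon,\qquad T\ge\frac{\kappa\nu}{K\epsilon}.$$

With $x=T/\kappa$, the third term gives $(\Delta\wedge\frac\nu x)e^{-Cx}\le\epsilon$. There are two cases.

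- If the minimum is $\Delta$, then $Cx\ge\log(\Delta/\epsilon)\ge\frac12\log(1+\Delta/\epsilon)$.
- Otherwise $1+\nu/\epsilon\le1+xe^{Cx}\le e^{(C+1)x}$.

In both cases, $T\gtrsim\kappa\log(1+(\Delta\wedge\nu)/\epsilon)$. Together with $T\ge1$, these inequalities give $T\gtrsim\mathcal T(\epsilon)$. ∎

### C.6 Proof of Theorem 5.2

Put $B_\lambda=\lambda H_{\max}/(1-\gamma)$.

**Upper bound.** The clients share an intrinsic return $J^0$, and $|J_k-J^0|\le B_\lambda$. Hence Assumption 4 holds with $(B,\zeta,\delta)=(2B_\lambda,\infty,2L)$. Theorem 4.1 applies with $Z=8\kappa B_\lambda$.

**Lower bound.** Apply Theorem 5.1 with $(B,\zeta,\delta)=(B_\lambda,\infty,2L)$, for which $Z=4\kappa B_\lambda$. It remains to realize its instances as RLHF problems.

Take a one-state MDP with action space $\mathbb R^d$, and let $\pi_\theta$ play the action $\theta$. Define

$$R^0(a)=(1-\gamma)J(a),\qquad\lambda H_k(a)=(1-\gamma)\big(J_k(a)-J(a)\big).$$

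The clients differ only in their feedback, and $|H_k|\le H_{\max}$. The shaped return of client $k$ is exactly $J_k$, and we keep the same gradient oracles. The constant factors in $Z$ are absorbed into $c$ and $C$. ∎
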